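# A Short Proof of the Fixed-Point Error Bounds for Quantile Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of how accurately quantile temporal-difference learning (QTD) estimates a value function in the limit. Rowland et al. (2023) bound this error for bounded and for sub-Gaussian rewards, and show that it vanishes as the number of quantiles $m$ grows whenever rewards have finite mean. We derive all three results from one inequality with a short, elementary proof. The idea is to cut each bootstrap target into $2m$ blocks of equal probability, whose means enclose the learnt quantiles. The argument needs no truncation and no theory of projected Bellman operators. It also gives the Wasserstein versions of the results, and removes a term from the sub-Gaussian bound.

## 1. Introduction

Quantile temporal-difference learning (QTD; Dabney et al., 2018) represents the distribution of an agent's return by $m$ quantile estimates at each state, and predicts the expected return by averaging them. Rowland et al. (2023) found that this prediction can be more accurate than that of classical temporal-difference learning, even without function approximation. It is biased, however, and their main theoretical result is that the bias can be controlled. The bias is $O(1/m)$ for bounded rewards, $O(\sqrt{\log m}/m)$ for sub-Gaussian rewards, and $o(1)$ for rewards with finite mean (their Propositions 4.1, 4.3 and 4.4).

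Their proof imports the bounded case from a companion paper (Rowland et al., 2024), and reduces the general case to it. It locates the fixed point by iterating a projected Bellman operator, clips the bootstrap targets to a bounded interval, and then estimates the cost of clipping.

In this paper, we show that the general case can be proved directly. The one-step error of a quantile approximation is controlled by the two tail means of the distribution being approximated, as observed by Jourdain and Reygner (2016). Our observation is that at a QTD fixed point, these tail means also bound *themselves*: they enclose the quantile estimates, which re-enter the targets multiplied by the discount factor. Solving the two resulting linear inequalities replaces both the iteration and the clipping.

The whole proof consists of the three properties in Section 3 and the argument in Appendix B.1. It uses no result from the papers above.

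## 2. Background

A fixed policy $\pi$ induces a Markov reward process on a finite state space $\mathcal X$, with discount factor $\gamma\in[0,1)$. We write $(R_x,X'_x)$ for a random reward and next state generated from $x$. The two may be dependent, and we assume only that $\mathbb E|R_x|<\infty$.

### 2.1. Values and return distributions

Let $G_x$ be the discounted sum of rewards along a trajectory $(X_t)_{t\ge0}$ started at $x$. It is integrable, with distribution $\eta^\pi(x)$ and mean $V^\pi(x)$. By the Markov property, $G_x$ is distributed as $R_x+\gamma G_{X'_x}$, where $(G_y)_{y\in\mathcal X}$ is taken independent of $(R_x,X'_x)$. In particular $V^\pi=T^\pi V^\pi$, where
$$(T^\pi V)(x)=\mathbb E[R_x+\gamma V(X'_x)].$$

We use the Wasserstein-1 distance in its dual form,
$$w_1(\nu,\nu')=\sup_{f\ 1\text{-Lipschitz}}\Big|\int f\,\mathrm d\nu-\int f\,\mathrm d\nu'\Big|,$$
and set $\overline w_1(\eta,\eta')=\max_x w_1(\eta(x),\eta'(x))$. Taking $f(z)=z$ shows that $w_1$ bounds the difference of means.

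### 2.2. Quantile temporal-difference learning

Let $\tau_i=\frac{2i-1}{2m}$ for $i=1,\dots,m$. The algorithm QTD($m$) stores an array $\theta\in\mathbb R^{\mathcal X\times m}$, and responds to a transition $(x,r,x')$ with the updates
$$\theta(x,i)\leftarrow\theta(x,i)+\alpha\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1[r+\gamma\theta(x',j)<\theta(x,i)]\Big).\tag{1}$$
Its estimates of $\eta^\pi(x)$ and $V^\pi(x)$ are
$$\eta_\theta(x)=\frac1m\sum_{i=1}^m\delta_{\theta(x,i)},\qquad V_\theta(x)=\frac1m\sum_{i=1}^m\theta(x,i).$$

With $J$ an independent uniform index in $\{1,\dots,m\}$, the *target* at $x$ is
$$Z_x=R_x+\gamma\theta(X'_x,J),\qquad\text{so that}\qquad \mathbb E[Z_x]=(T^\pi V_\theta)(x).$$
We call $\theta$ a *fixed point* of QTD($m$) if each $\theta(x,i)$ is a $\tau_i$-quantile of $Z_x$, meaning that
$$\mathbb P(Z_x<\theta(x,i))\le\tau_i\le\mathbb P(Z_x\le\theta(x,i)).\tag{2}$$
These are the convergence points studied by Rowland et al. (2023); see Appendix A. There may be many of them, and our results hold for each one.

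## 3. Block means for mean-return estimation

Let $Z$ be an integrable random variable, with quantile function $F_Z^{-1}(u)=\inf\{z:\mathbb P(Z\le z)\ge u\}$. Recall that $F_Z^{-1}$ is non-decreasing, and that $F_Z^{-1}(U)$ is distributed as $Z$ when $U$ is uniform on $(0,1)$. Cut $(0,1)$ into $2m$ equal blocks, and define the *block means*
$$Z^{[k]}=2m\int_{(k-1)/(2m)}^{k/(2m)}F_Z^{-1}(u)\,\mathrm du,\qquad k=1,\dots,2m.$$
Three properties follow from the definitions.

- **Order.** We have $Z^{[1]}\le\dots\le Z^{[2m]}$, and the average of these numbers is $\mathbb E[Z]$.
- **Comparison.** If $Y\le Z+c$ for a constant $c$, then $F_Y^{-1}\le F_Z^{-1}+c$, and so $Y^{[k]}\le Z^{[k]}+c$.
- **Interlacing.** If $t$ is any $\tau_i$-quantile of $Z$, then $F_Z^{-1}\le t$ on $(0,\tau_i]$ and $F_Z^{-1}\ge t$ on $(\tau_i,1)$. Since $\tau_i$ separates blocks $2i-1$ and $2i$,
$$Z^{[2i-1]}\le t\le Z^{[2i]}.$$

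The rewards enter our analysis only through their most extreme block means,
$$a_m=\min_x R_x^{[1]},\qquad b_m=\max_x R_x^{[2m]}.$$
These are finite even when the rewards are unbounded. Our main result says the following.

> *In the fixed-point error bound for QTD($m$), any integrable rewards may be treated as if they were supported on $[a_m,b_m]$.*

## 4. Theoretical analysis

We first state the general bound, and then recover the results of Rowland et al. (2023) from it. Appendix B contains the proofs.

### 4.1. Fixed-point error

**Theorem 4.1.** Every fixed point $\theta$ of QTD($m$) satisfies
$$\|V_\theta-V^\pi\|_\infty\le\overline w_1(\eta_\theta,\eta^\pi)\le\frac{b_m-a_m}{2m(1-\gamma)^2}.$$

**Remark 4.2.** Each factor has its own source. The block means of the targets span a range of at most $(b_m-a_m)/(1-\gamma)$. The one-step error is $1/(2m)$ times a sum of disjoint gaps within this range. Bootstrapping accumulates this error, which contributes the second factor of $1/(1-\gamma)$.

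The next three propositions require only estimates of $a_m$ and $b_m$. The first is Proposition 4.1 of Rowland et al. (2023).

**Proposition 4.3.** If all rewards lie in $[R_{\min},R_{\max}]$, then every fixed point $\theta$ of QTD($m$) satisfies
$$\|V_\theta-V^\pi\|_\infty\le\overline w_1(\eta_\theta,\eta^\pi)\le\frac{R_{\max}-R_{\min}}{2m(1-\gamma)^2}.$$

The second strengthens their Propositions 4.3 and B.3, whose bound is larger by $\sigma/\big((1-\gamma)m\sqrt{2\log(2m)}\big)$.

**Proposition 4.4.** Suppose that each $R_x$ has mean $\mu_x\in[R_{\min},R_{\max}]$, and that $\mathbb E[e^{\lambda(R_x-\mu_x)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. Then every fixed point $\theta$ of QTD($m$) satisfies
$$\|V_\theta-V^\pi\|_\infty\le\overline w_1(\eta_\theta,\eta^\pi)\le\frac{R_{\max}-R_{\min}+2\sigma\sqrt{2\log(2m)}}{2m(1-\gamma)^2}.$$

The third contains their Proposition 4.4, and assumes nothing beyond finite means.

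**Proposition 4.5.** For each $m$, let $\theta_m$ be any fixed point of QTD($m$). Then $\|V_{\theta_m}-V^\pi\|_\infty\le\overline w_1(\eta_{\theta_m},\eta^\pi)\to0$ as $m\to\infty$.

Rowland et al. (2023) reach the last two results through an intermediate bound in terms of reward quantiles (their Proposition B.1 and Corollary B.2). We do not need that bound, but it follows from the same argument.

**Proposition 4.6.** Suppose that for every $x$, all $\tau_1$-quantiles of $R_x$ are at least $\underline q$, and all $\tau_m$-quantiles are at most $\bar q$. Let $h(x)=\mathbb E[(R_x-\bar q)_++(\underline q-R_x)_+]$. Then for every fixed point $\theta$ of QTD($m$) and every state $x$,
$$w_1(\eta_\theta(x),\eta^\pi(x))\le\frac{\bar q-\underline q}{2m(1-\gamma)^2}+\mathbb E\Big[\sum_{t\ge0}\gamma^th(X_t)\,\Big|\,X_0=x\Big].$$
In particular, the last term may be replaced by $\max_y h(y)/(1-\gamma)$.

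The version with the maximum is what the original proof establishes. The original statement has $h(x)$ in place of $\max_y h(y)$, and Appendix C.2 shows that it needs this correction. The three main results of that paper are unaffected.

### 4.2. Comparison of the proofs

Table 1 sets the two arguments side by side.

| Step | Rowland et al. (2023) | This paper |
|---|---|---|
| Locating the fixed point | Induction along a projected iteration, which converges by a cited contraction theorem | Two linear inequalities |
| One-step error | A clipping operator, a check that it preserves the quantiles, a cited bound for bounded support, and two transport costs | Alternate gaps in an ordered list |
| Accumulation | Cited Wasserstein contraction | The classical Bellman equation for values; one conditioning step for distributions |
| Bounded rewards | Cited from the companion paper | Immediate |
| Sub-Gaussian rewards | Quantile bounds and a Gaussian tail integral | Jensen's inequality |
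| Finite-mean rewards | A separate lemma on the growth of extreme quantiles | Dominated convergence |

*Table 1. Ingredients of the two proofs.*

## 5. Related work

**Fixed-point error of quantile methods.** The overall plan of bounding a range, then a one-step error, then its accumulation is that of Rowland et al. (2023, 2024). Earlier bounds of order $1/m$ for bounded rewards appear in Rowland et al. (2019) and Bellemare et al. (2023). The shortest previous treatment we know is that of Bringas Miranda et al. (2026, Section 3.1), stated in terms of the diameter of the return supports. It is confined to bounded rewards, and relies on convergence of the projected iteration and on Wasserstein contraction. That contraction is due to Bellemare et al. (2017), and the conditioning step at the end of Appendix B.1 is its usual proof in dual form.

**Approximation by equally weighted atoms.** Jourdain and Reygner (2016, Section 2) show that the Wasserstein-1 error of the midpoint-quantile approximation to a single distribution is at most $(Z^{[2m]}-Z^{[1]})/(2m)$, by pairing adjacent blocks. Our one-step estimate is their inequality with their proof, written out for an arbitrary choice of quantiles. What we add is the use of the same block means to close the fixed-point recursion. Bencheikh and Jourdain (2020) study approximation rates for a single distribution in detail.

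**Tail means.** The extreme block means are lower and upper conditional values-at-risk. The bounds on them used for Propositions 4.4 and 4.6 are standard; see Ahmadi-Javid (2012) and Rockafellar and Uryasev (2000), respectively. Achab and Neu (2021) use tail means as the stored parameters of a distributional dynamic programming algorithm, whereas here they appear only in the analysis.

## 6. Conclusion

We have shown that the fixed-point guarantees for QTD follow from the interlacing of its quantile estimates with the block means of their targets. One argument covers bounded, sub-Gaussian and finite-mean rewards, with the same or better constants. The results concern limiting bias only. Finite-sample error is a separate question, studied for example by Cheng et al. (2026).

---

# Appendices

- Appendix A relates Condition (2) to the convergence points of QTD.
- Appendix B proves the results of Section 4.
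- Appendix C gives two examples showing the limits of the bounds.

## A. Further background on convergence points

Rowland et al. (2023, Appendix A.2) specify the convergence points of QTD as the arrays for which each $\theta(x,i)$ is a convex combination of
$$\inf\{z:\mathbb P(Z_x\le z)\ge\tau_i\}\qquad\text{and}\qquad\inf\{z:\mathbb P(Z_x\le z)>\tau_i\}.$$
A number $t$ is at least the first of these exactly when $\mathbb P(Z_x\le t)\ge\tau_i$. It is at most the second exactly when $\mathbb P(Z_x<t)\le\tau_i$. Their hypothesis is therefore Condition (2).

Rowland et al. (2024) prove that the iterates of Update (1) approach this set under suitable conditions. That theorem explains why the set is of interest, but it is not part of the error bounds, and we do not use it.

## B. Proofs

### B.1. Proof of Theorem 4.1

**Range.** Let $A=\min_xZ_x^{[1]}$ and $B=\max_xZ_x^{[2m]}$, which are finite since the targets are integrable. By interlacing, every entry of $\theta$ lies in $[A,B]$, so $R_x+\gamma A\le Z_x\le R_x+\gamma B$. By comparison,
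$$A\ge a_m+\gamma A,\qquad B\le b_m+\gamma B.$$
Hence $B-A\le(b_m-a_m)/(1-\gamma)$. Alternate gaps in an ordered list sum to at most its range, so
$$\rho(x):=\frac1{2m}\sum_{i=1}^m\big(Z_x^{[2i]}-Z_x^{[2i-1]}\big)\le\frac{Z_x^{[2m]}-Z_x^{[1]}}{2m}\le\frac{b_m-a_m}{2m(1-\gamma)}.\tag{3}$$

**Values.** Averaging the interlacing inequalities over $i$ gives
$$\frac1m\sum_{i=1}^m Z_x^{[2i-1]}\le V_\theta(x)\le\frac1m\sum_{i=1}^m Z_x^{[2i]}.$$
This interval has midpoint $\mathbb E[Z_x]=(T^\pi V_\theta)(x)$ and half-length $\rho(x)$. Since $V^\pi=T^\pi V^\pi$,
$$|V_\theta(x)-V^\pi(x)|\le\rho(x)+|(T^\pi V_\theta)(x)-(T^\pi V^\pi)(x)|\le\rho(x)+\gamma\|V_\theta-V^\pi\|_\infty.$$
Maximising over $x$, rearranging and applying (3) proves the bound on values.

**Distributions.** Let $d(x)=w_1(\eta_\theta(x),\eta^\pi(x))$, which is finite since both distributions have finite mean. Let $f$ be 1-Lipschitz. The function $F_{Z_x}^{-1}$ is at most $\theta(x,i)$ on block $2i-1$ and at least $\theta(x,i)$ on block $2i$. The terms in $\theta(x,i)$ therefore cancel from each integral below, giving
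$$\big|\mathbb Ef(\theta(x,J))-\mathbb Ef(Z_x)\big|\le\sum_{i=1}^m\int_{(i-1)/m}^{i/m}\big|\theta(x,i)-F_{Z_x}^{-1}(u)\big|\,\mathrm du=\rho(x).$$
Next, $z\mapsto f(r+\gamma z)$ is $\gamma$-Lipschitz for each $r$. Conditioning on $(R_x,X'_x)$ gives
$$\big|\mathbb Ef(Z_x)-\mathbb Ef(G_x)\big|=\big|\mathbb E\big[f(R_x+\gamma\theta(X'_x,J))-f(R_x+\gamma G_{X'_x})\big]\big|\le\gamma\,\mathbb E[d(X'_x)].$$
Adding these bounds and taking the supremum over $f$,
$$d(x)\le\rho(x)+\gamma\,\mathbb E[d(X'_x)].\tag{4}$$
Thus $\max_xd(x)\le\max_x\rho(x)/(1-\gamma)$, and (3) completes the proof. ∎

### B.2. Proof of Proposition 4.3

Every block mean of every reward lies in $[R_{\min},R_{\max}]$. Apply Theorem 4.1. ∎

### B.3. Proof of Proposition 4.4

For any convex $\varphi\ge0$, Jensen's inequality on block $k$ gives
$$\varphi\big(R_x^{[k]}\big)\le2m\int_{(k-1)/(2m)}^{k/(2m)}\varphi\big(F_{R_x}^{-1}(u)\big)\,\mathrm du\le2m\,\mathbb E[\varphi(R_x)].\tag{5}$$
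Let $s=R_x^{[k]}-\mu_x$. Taking $\varphi(r)=e^{\lambda(r-\mu_x)}$ yields $\lambda s\le\log(2m)+\lambda^2\sigma^2/2$ for all $\lambda\in\mathbb R$. Optimising over $\lambda$ gives $|s|\le\sigma\sqrt{2\log(2m)}$. Hence
$$b_m-a_m\le R_{\max}-R_{\min}+2\sigma\sqrt{2\log(2m)},$$
and Theorem 4.1 applies. ∎

### B.4. Proof of Proposition 4.5

Each of the finitely many functions $F_{R_x}^{-1}$ is integrable on $(0,1)$. By dominated convergence,
$$\frac{b_m-a_m}{2m}=\max_x\int_{1-1/(2m)}^1F_{R_x}^{-1}(u)\,\mathrm du-\min_x\int_0^{1/(2m)}F_{R_x}^{-1}(u)\,\mathrm du\longrightarrow0.$$
Apply Theorem 4.1. ∎

### B.5. Proof of Proposition 4.6

Let $M=\theta(y,i)$ be the largest entry of $\theta$. Since $Z_y\le R_y+\gamma M$, Condition (2) gives
$$\mathbb P\big(R_y<(1-\gamma)M\big)\le\mathbb P(Z_y<M)\le\tau_m.$$
So $(1-\gamma)M$ is at most the largest $\tau_m$-quantile of $R_y$, and hence at most $\bar q$. For every $x$, comparison and (5) with $\varphi(r)=(r-\bar q)_+$ now give
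$$Z_x^{[2m]}\le R_x^{[2m]}+\gamma M\le\frac{\bar q}{1-\gamma}+2m\,\mathbb E[(R_x-\bar q)_+].$$
The symmetric argument with the smallest entry of $\theta$ gives
$$Z_x^{[1]}\ge\frac{\underline q}{1-\gamma}-2m\,\mathbb E[(\underline q-R_x)_+].$$
By the first inequality in (3),
$$\rho(x)\le\frac{\bar q-\underline q}{2m(1-\gamma)}+h(x).$$
Finally, since $d$ is bounded, iterating (4) gives $d(x)\le\mathbb E\big[\sum_{t\ge0}\gamma^t\rho(X_t)\mid X_0=x\big]$. Substituting the bound on $\rho$ proves the claim. ∎

## C. Further examples

### C.1. The constant in Theorem 4.1

This example is a variant of Proposition 3 of Bringas Miranda et al. (2026). Let $y$ be an absorbing state with reward $1$. From a second state $x$, the process moves to $y$ with reward $1$ with probability $p=1/(2m)$, and otherwise stays at $x$ with reward $0$.

Here $a_m=0$ and $b_m=1$, and the array with $\theta(x,\cdot)=0$ and $\theta(y,\cdot)=1/(1-\gamma)$ satisfies (2). Solving $V^\pi(x)=p/(1-\gamma)+(1-p)\gamma V^\pi(x)$ gives
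$$V^\pi(x)-V_\theta(x)=\frac1{2m(1-\gamma)\big(1-\gamma+\frac{\gamma}{2m}\big)}.$$
The ratio of this error to the bound in Theorem 4.1 tends to $1$ as $m\to\infty$. The constant in the theorem is therefore optimal for every $\gamma$.

### C.2. The tail term in Proposition 4.6

Let $\gamma>0$, and let two states $x$ and $y$ both lead to $y$. Take $R_x=0$, and let $R_y$ be Bernoulli with mean $1/(4m)$.

Then $\underline q=\bar q=0$ is admissible, $\theta\equiv0$ satisfies (2), and $h(x)=0$. A bound with tail term $h(x)/(1-\gamma)$ would force the error at $x$ to vanish, whereas
$$V^\pi(x)-V_\theta(x)=\frac{\gamma}{4m(1-\gamma)}>0.$$
The tail term must therefore account for the states visited after $x$.
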